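# Do Accumulated Transformations Need to Commute?

Claude

*Autonomous unpublished manuscript*

## Abstract

Godavarti (2026) traced the length extrapolation of accumulated transformations to two effects: distant tokens receive low scores, and their values cancel. For commuting $\mathrm{SO}(2)$ blocks, both follow from a first-moment gap. For Householder products, the score bound there assumed total-variation mixing, which fails for every finite vocabulary, and value cancellation was left open. This paper asks what commutativity contributes. We find that the relevant property is instead the rank of a single step.

We prove a sharp Hoeffding inequality for products of independent low-rank steps. Its constant depends on the rank alone, not on the number of steps or on any mixing rate. For Householder steps it gives exactly the $\mathrm{SO}(2)$ score tail. We then show that commuting is the worst case: among Householder laws with a given mean, coordinate sign flips maximize every convex function of the score in expectation, at every distance. Finally, we prove value cancellation in operator norm for every Householder law with a first-moment gap. The penalty for weights that depend on the same path is $e^{4\lambda/d}-1$, where $\lambda$ is the logit scale and $d$ the dimension. This is the same penalty as in the commuting case.

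## 1 Introduction

PaTH Attention (Yang et al., 2025) relates a query to an earlier token through the Householder matrices of the tokens between them. Godavarti (2026) studied such accumulated transformations in a stylized model. That analysis is most complete for $\mathrm{SO}(2)$ rotations in $B=d/2$ independent blocks. Distant scores then concentrate near zero, and distant values cancel even though their weights depend on the same rotations. Both proofs rely on the blocks. One averages over them, and the other removes a block from the logits.

A Householder product has no blocks. Its treatment in that paper assumes convergence to Haar measure in total variation, which cannot occur with a finite vocabulary. The value bound for such products is posed as an open problem. One might conclude that commuting steps are the favorable case. We ask whether they are. *Among all Householder laws with a given mean, which decoheres least, and how much of the commuting theory holds for all of them?*

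The answer has three parts.

1. **Rank controls the score.** If the possible values of each independent step differ by rank at most $R$, the matched score obeys the Hoeffding bound for $d/R$ independent signs. This holds at every route length, and the constant is optimal.
2. **Commuting is the worst case.** The matched score of an i.i.d. Householder product is dominated, in convex order, by that of a coordinate sign-flip walk with the same mean. The variance saved is an exact measure of noncommutativity.
3. **Values cancel without commutativity.** The softmax-weighted sum of distant Householder products is small in operator norm under a first-moment gap alone. This resolves the problem posed in Section 5 of Godavarti (2026).

Section 2 sets up the model. Sections 3–5 present the three results, Section 6 discusses scope and earlier work, and Section 7 concludes. Appendix A is a guide to the formal statements, which are proved in Appendix B.

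## 2 Preliminaries and Stylized Model

### 2.1 Route transport

Fix a query and number the tokens backward from it. Token $t$ carries a step $M_t$, which is a real $d\times d$ *contraction*: $\|M_t\|\le1$. Unmarked matrix norms are operator norms. The steps are independent, and the route of length $n$ has transport
$$P_n=M_1M_2\cdots M_n,\qquad P_0=I.$$
For i.i.d. steps, put $\beta=\|\mathbb E M_1\|$. A *first-moment gap* means $\beta<1$.

A random matrix has **step rank at most $R$** if any two points of its support differ by a matrix of rank at most $R$.

A **Householder step** is
$$M=I-2uu^\top,\qquad \|u\|\le1,$$
and we write $\Sigma=\mathbb E\,uu^\top$. Unit vectors give reflections, and shorter vectors give PaTH's gated transitions. The law of $u$ is arbitrary. The step rank is at most 2.

### 2.2 Scores and the far value operator

The *matched score* of a route is $S_n=\operatorname{tr}(P_n)/d$. For $\mathrm{SO}(2)$ blocks, this is the average of cosines used by Godavarti (2026). It is also the mean of $q^\top P_nq$ over uniform unit queries $q$.

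We allow more general logits. Fix a scale $\lambda\ge0$, deterministic contractions $A_k$, and deterministic biases $b_k$. Put
$$h=\frac\lambda d,\qquad w_k=\exp\bigl(h\operatorname{tr}(A_kP_k)+b_k\bigr),\qquad \alpha_k=\frac{w_k}{\sum_{j\in\mathcal A}w_j}. \tag{1}$$
Here $\mathcal A$ is a finite deterministic set of route lengths. For a deterministic far set $\mathcal D\subseteq\mathcal A$, we use the following notation.

| Symbol | Meaning |
|---|---|
| $\rho_{\mathcal D}=\sum_{k\in\mathcal D}\alpha_k$ | far mass |
| $a_{\mathcal D}=(\sum_{k\in\mathcal D}\alpha_k^2)^{1/2}$ | $\ell_2$ norm of the far weights |
| $T_{\mathcal D}=\sum_{k\in\mathcal D}\alpha_kP_k$ | far value operator |

In the shared-background model of Godavarti (2026), each far value is $c_0$ times a common standard Gaussian vector, plus independent noise of variance $\sigma_w^2$. The far output then has conditional covariance at most
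$$\bigl(c_0^2\|T_{\mathcal D}\|^2+\sigma_w^2a_{\mathcal D}^2\bigr)I.$$
Value cancellation therefore amounts to a bound on $\|T_{\mathcal D}\|$.

## 3 How Low-Rank Steps Create a Score Gap

For independent steps of step rank at most $R$, Theorem 1 gives
$$\mathbb E\,e^{\operatorname{tr}A(P_n-\mathbb EP_n)}\le e^{R\|A\|_F^2/2}\qquad\text{for every matrix }A\text{ and every }n.$$
No gap is needed for this inequality. A gap serves only to make the mean small. For i.i.d. steps,
$$\Pr[S_n\ge\beta^n+s]\le e^{-ds^2/(2R)}.$$

**Example 1 (Householder steps).** With $R=2$, the tail is $e^{-ds^2/4}=e^{-Bs^2/2}$. This is the bound of Godavarti (2026, Theorem 2), including its constant, now for any vocabulary of reflections.

**Example 2 (Other steps).** A rotation with independent $\mathrm{SO}(2)$ blocks is a product of $B$ independent steps of step rank at most 2. Theorem 1 therefore contains the commuting result. Givens rotations in a random plane have $R=4$. A fixed transposition applied with some probability has $R=1$.

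**Example 3 (Optimality).** Suppose $R$ divides $d$. Let the $i$-th step multiply the $i$-th group of $R$ coordinates by a fair sign. The final score is an average of $d/R$ independent signs, so the constant $R/2$ cannot be lowered. For $R=2$, each such step is a product of two independent reflections, each chosen uniformly from the two coordinate reflections of its plane.

The case $R=d$ of Example 3 commutes and has no concentration at all. Commutativity alone therefore does not produce a score gap.

## 4 Why Commuting Steps Are the Worst Case

Consider i.i.d. Householder steps, in a basis where $\Sigma=\operatorname{diag}(p_1,\dots,p_d)$. One law with this $\Sigma$ flips coordinate $i$ with probability $p_i$ and otherwise does nothing. Let $D_n$ be the product of $n$ such flips.

Theorem 2 couples the two walks so that the conditional mean of $D_n$, given $P_n$, is the diagonal of $P_n$. Consequently,
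$$\mathbb E f(\operatorname{tr}P_n)\le\mathbb E f(\operatorname{tr}D_n)\qquad\text{for every convex }f.$$
In particular, the commuting walk maximizes the expected unnormalized attention weight $\mathbb E e^{\lambda S_n}$ at every distance and every logit scale. For reflections, the variance difference is exact:
$$\operatorname{Var}(\operatorname{tr}D_n)-\operatorname{Var}(\operatorname{tr}P_n)=\tfrac12\,\mathbb E\|P_n-P_n^\top\|_F^2.$$
At $n=2$, the right side is half the mean squared norm of the commutator of two steps.

Coordinate flips appear in Godavarti (2026, Remark 3) as a law that fails to mix. For the matched score, they are the extremal law, and they still concentrate.

## 5 How Values Cancel Without Commutativity

For every i.i.d. Householder law with $d\ge2$ and $\beta<1$, Theorem 3 gives, with probability at least $1-\eta$,
$$\|T_{\mathcal D}\|\le\bigl(\varepsilon+e^{4\lambda/d}-1\bigr)\rho_{\mathcal D}+3a_{\mathcal D}\sqrt{\tau\log\frac{4d\tau(1+\lambda)}{\eta}},$$
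where
$$\tau=O\!\left(\frac{(1+\lambda^2/d)\log(2/\varepsilon)}{(1-\beta)^2}\right).$$
The context length does not appear. The penalty $e^{4\lambda/d}-1$ equals the penalty $e^{2\lambda/B}-1$ in the commuting bound (Godavarti, 2026, Theorem 6). Up to logarithms, the second term has the same order $a_{\mathcal D}/(1-\beta)$ as in that bound when $\lambda=O(\sqrt d)$.

**Deleting one token.** There is no block to remove, so we remove a token. Deleting a reflection reverses the transport along one direction and changes the logit by at most $2\lambda/d$. These directions may be very unevenly distributed. However, after weighting by the leverage $u^\top\Sigma^{-1}u$ and transporting along the route, they form an approximately tight frame. This follows from one algebraic identity and two martingale estimates. Every direction of the transport can then be cancelled at the cost of one token's influence.

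**Example 4 (The penalty is necessary).** Take uniform coordinate flips, with $A_k=I$ and $b_k=0$. Keep the near set fixed, and let the far set contain all longer routes up to length $L$. The walk is irreducible on $\{\pm1\}^d$ with uniform stationary law. By the ergodic theorem,
$$T_{\mathcal D}\to\tanh(\lambda/d)\,I\qquad\text{as }L\to\infty,$$
while $\rho_{\mathcal D}\to1$ and $a_{\mathcal D}\to0$. The penalty is thus optimal up to a factor that tends to 4 as $\lambda/d\to0$.

**Other steps and other weights.** For general i.i.d. steps of step rank at most $R$, the same bound holds with penalty $5\lambda\sqrt{R/d}$ and a shorter window. For orthogonal steps and completely arbitrary weights, Corollary 2 gives cancellation on average over directions.

## 6 Discussion and Future Work

### 6.1 What the results do and do not claim

The results concern one attention layer with independent tokens. Theorem 1 controls matched scores and random queries. It does not give a small score for every fixed query, and no such statement follows from a first-moment gap: under coordinate flips, $e_1^\top P_ne_1=\pm1$ always.

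The far-mass obstruction of Godavarti (2026, Section 4) is unaffected. Theorem 3 describes what happens to the far mass that remains.

### 6.2 Relation to other methods

For Householder steps, bounded differences give the score tail $e^{-d^2s^2/(8n)}$, which gives no concentration once $n\gg d^2$. The norm bounds for random products of Huang et al. (2022) involve an accumulated variance that also grows with $n$. Chatterjee (2007) derives concentration of Haar measure from the mixing of random walks. Theorem 1 needs neither short routes nor mixing. Its martingale is the usual Doob martingale of a product, as in Kathuria et al. (2020).

The proof of Theorem 1 uses a concave potential, as in dependent rounding (Chekuri et al., 2010; Harvey and Olver, 2014). Its exponent $1/R$ parallels Finner's inequality (Finner, 1992). The underlying determinant inequality, Lemma 1, reduces to Minkowski's when $R=d$.

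The sign distribution in Lemma 2 is a known determinantal process (Poinas, 2024, Proposition 2.4). Averaging determinants over rank-one updates is central to Marcus et al. (2015) and Hall et al. (2018). Theorem 2 combines these two ideas to obtain a convex-order comparison.

The value proof uses a forward–backward martingale decomposition in the manner of Lyons and Zheng (1988), and the Golden–Thompson iteration of Ahlswede and Winter (2002). The principle that insensitive selection causes little bias is familiar from adaptive data analysis (Dwork et al., 2015).

### 6.3 Limitations and future work

The constant in the Householder window is large, and we have not optimized it. We do not know whether the window $(1-\beta)^{-2}$ can always be shortened to $(1-\beta)^{-1}$ with the same penalty. The operator-norm bound requires logits of the form (1). Dependent tokens and trained models are not addressed, and we report no experiments.

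## 7 Conclusion

Low-rank steps give the same score concentration as independent commuting blocks. Within the Householder family, commuting steps give the least concentrated matched scores. A first-moment gap also suffices for value cancellation, with the same adaptivity penalty as in the commuting model.

## References

- R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inf. Theory* 48, 2002.
- S. Chatterjee. Concentration of Haar measures, with an application to random matrices. *J. Funct. Anal.* 245, 2007.
- C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. *FOCS*, 2010.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
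- M. Godavarti. Why do accumulated transformations extrapolate? arXiv:2606.24975, 2026.
- C. Hall, D. Puder, and W. Sawin. Ramanujan coverings of graphs. *Adv. Math.* 323, 2018.
- N. Harvey and N. Olver. Pipage rounding, pessimistic estimators and matrix concentration. *SODA*, 2014.
- D. Huang, J. Niles-Weed, J. Tropp, and R. Ward. Matrix concentration for products. *Found. Comput. Math.* 22, 2022.
- T. Kathuria, S. Mukherjee, and N. Srivastava. On concentration inequalities for random matrix products. arXiv:2003.06319, 2020.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II. *Ann. of Math.* 182, 2015.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
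- A. Poinas. On determinantal point processes with nonsymmetric kernels. arXiv:2406.03360, 2024.
- S. Yang et al. PaTH attention: Position encoding via accumulating Householder transformations. arXiv:2505.16381, 2025.

## Appendix A. Guide to the Formal Results

| Result | Purpose | Used in |
|---|---|---|
| Lemma 1 | Jensen inequality for $\det^{1/R}$ | Theorem 1 |
| Lemma 2 | Rounds a contraction to signs | Theorems 1, 2 |
| Theorem 1 | Sharp Hoeffding inequality | Corollaries 1, 2; Lemma 3 |
| Theorem 2 | Commuting steps are extremal | Section 4 |
| Lemma 3 | Moments of a tilt | Lemma 4; Theorem 3(b) |
| Lemma 4 | Tilted mean of a Householder product | Theorem 3(a) |
| Proposition 1 | From tilted means to softmax sums | Theorem 3 |
| Theorem 3 | Same-path value cancellation | Section 5 |

We use four standard inequalities.

- **Hoeffding's lemma.** For $|m|\le1$, $\cosh t+m\sinh t\le e^{mt+t^2/2}$.
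- **Golden–Thompson.** For symmetric $X,Y$, $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$.
- **Pinelis (1994, Theorem 3.5).** If $Y_1,\dots,Y_n$ are martingale differences in a Hilbert space with $\|Y_j\|\le b$, then $\Pr[\|n^{-1}\sum_jY_j\|\ge r]\le2e^{-nr^2/(2b^2)}$.
- **Sphere concentration (Ledoux, 2001, Chapter 2).** For $d\geq 3$, a $C$-Lipschitz function of a uniform point of $S^{d-1}$ exceeds its mean by $s$ with probability at most $e^{-(d-2)s^2/(2C^2)}$.

## Appendix B. Score-Side, Comparison, and Value-Side Proofs

### B.1 Two Determinant Lemmas

**Lemma 1 (Low-Rank Determinant Inequality).** *Let $Y$ be a random matrix supported on a compact set of positive definite matrices. Suppose that the difference of any two points of the support has at most $R$ positive eigenvalues. Then*
$$\mathbb E(\det Y)^{1/R}\le(\det\mathbb EY)^{1/R}.$$

*Proof.* Congruence preserves the hypothesis, so assume $\mathbb EY=I$. For $x>1$, let $N_Y(x)$ count the eigenvalues of $Y$ above $x$. For $0<x<1$, let it count those below $x$. Then
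$$\log\det Y=\int_1^\infty\frac{N_Y}{x}\,dx-\int_0^1\frac{N_Y}{x}\,dx,\qquad \operatorname{tr}Y-d=\int_1^\infty N_Y\,dx-\int_0^1N_Y\,dx.$$

By the min–max principle, $|N_Y(x)-N_{Y'}(x)|\le R$ for any two points $Y,Y'$ of the support. Let $N_0(x)$ be the minimum of $N_Y(x)$ over the support. It is monotone on each side of 1, and $\xi=(N_Y-N_0)/R$ takes values in $[0,1]$. Put
$$s_+=\int_1^\infty\xi\,dx,\qquad s_-=\int_0^1\xi\,dx<1,\qquad c=\frac1R\Bigl(\int_1^\infty N_0\,dx-\int_0^1N_0\,dx\Bigr).$$

Since $1/x$ is decreasing and $0\le\xi\le1$,
$$\int_1^\infty\frac\xi x\,dx\le\log(1+s_+),\qquad \int_0^1\frac\xi x\,dx\ge-\log(1-s_-).$$
Replacing $1/x$ by 1 only increases the contribution of $N_0$ to $\log\det Y$. Hence
$$(\det Y)^{1/R}\le e^c(1+s_+)(1-s_-)\le e^c(1+s_+-s_-).$$
Finally, $\mathbb E\operatorname{tr}Y=d$ gives $\mathbb E(s_+-s_-)=-c$. Thus $\mathbb E(\det Y)^{1/R}\le e^c(1-c)\le1$. ∎

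**Lemma 2 (Rounding a Contraction).** *For a real contraction $X$,*
$$\pi_X(\sigma)=2^{-d}\det\bigl(I+\operatorname{diag}(\sigma)X\bigr)$$
*is a probability distribution on $\{\pm1\}^d$. Under it, $\mathbb E\prod_{i\in J}\sigma_i=\det X_{JJ}$ for every $J\subseteq\{1,\dots,d\}$. Moreover, for $\Theta=\operatorname{diag}(t_1,\dots,t_d)$,*
$$\det\bigl(\cosh\Theta+(\sinh\Theta)X\bigr)\ge e^{\operatorname{tr}\Theta X}. \tag{2}$$

*Proof.* The real eigenvalues of $I+\operatorname{diag}(\sigma)X$ are nonnegative, and the others occur in conjugate pairs. So $\pi_X\ge0$. Expansion in principal minors gives
$$\pi_X(\sigma)=2^{-d}\sum_J\det X_{JJ}\prod_{i\in J}\sigma_i.$$
Orthogonality of the sign monomials gives the total mass and the moments. By the same expansion, the left side of (2) equals
$$\mathbb E\prod_i(\cosh t_i+\sigma_i\sinh t_i)=\mathbb E e^{\sum_it_i\sigma_i}.$$
Jensen's inequality proves (2). ∎

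### B.2 Score Concentration

**Theorem 1 (Hoeffding Inequality for Low-Rank Steps).** *Let $X_0,\dots,X_n$ be a martingale of real contractions, with $X_0$ deterministic. Suppose the conditional law of each $X_k$ given the past has step rank at most $R$. Then, for every real matrix $A$,*
$$\mathbb E\,e^{\operatorname{tr}A(X_n-X_0)}\le e^{R\|A\|_F^2/2}.$$
*In particular, this holds with $X_n=P_n$ and $X_0=\mathbb EP_n$ when the steps are independent contractions of step rank at most $R$.*

*Proof.* Multiplying the martingale on both sides by fixed orthogonal matrices preserves the hypotheses. By the singular value decomposition, we may therefore assume $A=\operatorname{diag}(a_i)$ with $a_i\ge0$. Put $\Theta=RA$ and
$$Y(X)=\cosh\Theta+(\sinh\Theta)^{1/2}\,\frac{X+X^\top}{2}\,(\sinh\Theta)^{1/2}.$$
This map is affine, and $Y(X)\succeq e^{-\Theta}$ for every contraction $X$.

Suppose $X-X'$ has rank at most $R$. The quadratic form of $Y(X)-Y(X')$ vanishes on
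$$\{z:(X-X')(\sinh\Theta)^{1/2}z=0\},$$
a subspace of codimension at most $R$. The difference therefore has at most $R$ positive eigenvalues. Applied conditionally, Lemma 1 shows that $(\det Y(X_k))^{1/R}$ is a supermartingale.

Inequality (2), applied to $(X+X^\top)/2$, gives $\det Y(X)\ge e^{R\operatorname{tr}AX}$. Write $m_i=(X_0)_{ii}$. Hadamard's inequality and Hoeffding's lemma now give
$$\mathbb E e^{\operatorname{tr}AX_n}\le(\det Y(X_0))^{1/R}\le\prod_i\bigl(\cosh Ra_i+m_i\sinh Ra_i\bigr)^{1/R}\le e^{\operatorname{tr}AX_0+R\|A\|_F^2/2}.$$

For the last assertion, take $X_k=P_k(\mathbb EM_{k+1})\cdots(\mathbb EM_n)$. ∎

**Corollary 1 (Score Gap).** *Let the steps be i.i.d. of step rank at most $R$. For every contraction $A$ and every $s>0$,*
$$\Pr\bigl[\operatorname{tr}(AP_n)/d\ge\beta^n+s\bigr]\le e^{-ds^2/(2R)}.$$
*If $d\geq3$ and $q$ is an independent uniform unit vector, then*
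$$\Pr\bigl[q^\top P_nAq\ge\beta^n+2s\bigr]\le e^{-ds^2/(2R)}+e^{-(d-2)s^2/8}.$$

*Proof.* We have $\|\mathbb EP_n\|\le\beta^n$ and $\|A\|_F^2\le d$. Apply Theorem 1 to $(s/R)A$ and use Markov's inequality. Given $P_n$, the function $q\mapsto q^\top P_nAq$ is 2-Lipschitz with mean $\operatorname{tr}(AP_n)/d$. Sphere concentration gives the second bound. ∎

**Corollary 2 (Arbitrary Weights).** *Let the steps be i.i.d. and orthogonal, with step rank at most $R$ and $\beta<1$. With probability at least $1-\eta$, all nonnegative weights $\alpha_1,\dots,\alpha_L$ simultaneously satisfy*
$$\frac1d\Bigl\|\sum_k\alpha_kP_k\Bigr\|_F^2\le\frac{1+\beta}{1-\beta}\|\alpha\|_2^2+\|\alpha\|_1^2\sqrt{\frac{2R\log(L^2/\eta)}d}.$$

*Proof.* For $j<k$, we have $P_j^\top P_k=M_{j+1}\cdots M_k$. Apply Corollary 1 to all such pairs, expand the squared norm, and use
$$\sum_{j,k}\alpha_j\alpha_k\beta^{|j-k|}\le\frac{1+\beta}{1-\beta}\|\alpha\|_2^2.\qquad ∎$$

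### B.3 Comparison with Sign Flips

**Theorem 2 (Commuting Steps Are Extremal).** *Let the steps be independent Householder steps with common second moment $\Sigma=\operatorname{diag}(p_i)$. Let $D_n$ be the sign-flip walk of Section 4. There is a coupling such that*
$$\mathbb E[(D_n)_{ii}\mid P_n]=(P_n)_{ii}\qquad\text{for all }i.$$
*Hence $\mathbb Ef(\operatorname{tr}P_n)\le\mathbb Ef(\operatorname{tr}D_n)$ for convex $f$. Moreover,*
$$\operatorname{Var}(\operatorname{tr}D_n)-\operatorname{Var}(\operatorname{tr}P_n)=d-\mathbb E\operatorname{tr}(P_n^2).$$
*For reflections, the right side equals $\frac12\mathbb E\|P_n-P_n^\top\|_F^2$.*

*Proof.* Given $P_n$, draw $\sigma$ from $\pi_{P_n}$. Lemma 2 gives $\mathbb E[\sigma_i\mid P_n]=(P_n)_{ii}$.

Fix $\sigma$ and all steps except the $t$-th. The matrix determinant lemma shows that $\pi_{P_n}(\sigma)$ is an affine function of $u_tu_t^\top$. Its expectation is therefore unchanged when that step is replaced by an independent step with the same $\Sigma$. Replace all the steps by coordinate flips, one at a time. For a diagonal sign matrix $D$, the distribution $\pi_D$ is the point mass at its diagonal. Thus
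$$\mathbb E\pi_{P_n}(\sigma)=\mathbb E\pi_{D_n}(\sigma)=\Pr[D_n=\operatorname{diag}(\sigma)].$$
This proves the coupling, and Jensen's inequality gives the comparison.

The pair moments in Lemma 2 give
$$\mathbb E\Bigl[\Bigl(\sum_i\sigma_i\Bigr)^2\Bigm|P_n\Bigr]=d+(\operatorname{tr}P_n)^2-\operatorname{tr}(P_n^2).$$
The variance identity follows. For orthogonal $P$, we have $\|P-P^\top\|_F^2=2d-2\operatorname{tr}(P^2)$. ∎

### B.4 Tilted Route Means

From now on, the steps are i.i.d. Let $\mathcal G$ consist of the functions
$$g(X)=\exp\varphi\bigl(h\operatorname{tr}(AX)\bigr),$$
where $A$ is a contraction and $\varphi:\mathbb R\to\mathbb R$ is 1-Lipschitz. If $g\in\mathcal G$ and $P$ is a fixed contraction, then $X\mapsto g(PX)$ also belongs to $\mathcal G$. Define
$$\delta_n=\sup_{g\in\mathcal G}\frac{\|\mathbb E[g(P_n)P_n]\|}{\mathbb Eg(P_n)}\le1.$$

**Lemma 3 (Moments of a Tilt).** *Suppose the step rank is at most $R$, and put $v=R\lambda^2/(2d)$. For every $n$ and every $g\in\mathcal G$,*
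$$\mathbb Eg(P_n)^2\le2e^{6v+1}\bigl(\mathbb Eg(P_n)\bigr)^2.$$
*Moreover, $\delta_n\le\beta^n+6\sqrt v$.*

*Proof.* Let $\xi=h\operatorname{tr}A(P_n-\mathbb EP_n)$. Theorem 1 gives $\mathbb Ee^{t\xi}\le e^{t^2v}$ for all real $t$. Hence $\mathbb E\xi^2\le2v$ and $\mathbb Ee^{2|\xi|}\le2e^{4v}$.

Write $g=g(P_n)$ and $g_0=g(\mathbb EP_n)$. Then $g_0e^{-|\xi|}\le g\le g_0e^{|\xi|}$, so
$$\mathbb Eg\ge g_0e^{-\sqrt{2v}},\qquad \mathbb Eg^2\le2g_0^2e^{4v}.$$
The first claim follows from $2\sqrt{2v}\le2v+1$.

For the second claim, Cauchy–Schwarz gives
$$\|\mathbb E[g(P_n-\mathbb EP_n)]\|\le2\mathbb E|g-g_0|\le2g_0\,\mathbb E\bigl[|\xi|e^{|\xi|}\bigr]\le4g_0\sqrt v\,e^{2v}.$$
If $v\le1/36$, this is at most $6\sqrt v\,\mathbb Eg$. Otherwise the claim follows from $\delta_n\le1$. ∎

**Lemma 4 (Token Deletion Bound).** *Consider Householder steps with $d\ge2$, and suppose the least eigenvalue $p$ of $\Sigma$ is positive. For every integer $n\ge40000(1+\lambda^2/d)/p^2$ and every integer $k\ge0$,*
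$$\delta_{kn}\le4^{-k}+e^{4\lambda/d}-1.$$

*Proof.* Put $\kappa=e^{2h}-1$, so that $e^{4h}-1\ge2\kappa$. The claim is trivial if $\kappa>1/2$. Assume $\kappa\le1/2$. We will prove that, for all $m\ge0$,
$$\delta_{n+m}\le\tfrac14\delta_m+\tfrac{11}{10}\kappa. \tag{3}$$
Iterating from $\delta_0=1$ then gives $\delta_{kn}\le4^{-k}+2\kappa$.

*Step 1: Removing the gates.* Give each of the first $n$ tokens an independent coin. Let $\Pi_j$ be the projection onto $u_j$ with conditional probability $\|u_j\|^2$, and let it be zero otherwise. Put
$$H_j=I-2\Pi_j,\qquad U_j=H_1\cdots H_j,\qquad V_j=H_{j+1}\cdots H_n.$$
These matrices are orthogonal. We have $\mathbb E\Pi_j=\Sigma$, and the conditional mean of $U_n$ given the tokens is $P_n$.

Define
$$\ell_j=\operatorname{tr}(\Sigma^{-1}\Pi_j),\qquad Q=\mathbb E[\ell_j\Pi_j].$$
Then $0\le\ell_j\le1/p$ and $\mathbb E\ell_j=d$. Also $dp\le\operatorname{tr}\Sigma\le1$.

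*Step 2: An approximately tight frame.* For matrices $Y_1,\dots,Y_n$, write
$$\langle Y\rangle=\frac1n\sum_{j=1}^nU_{j-1}Y_jU_{j-1}^\top.$$
Set $X_j=\Sigma^{-1}\Pi_j-I$, which has mean zero. Since $\Pi_jH_j=-\Pi_j$ and $I-H_j=2\Pi_j$,
$$\tfrac12(X_j+H_jX_jH_j)=\Pi_j\Sigma^{-1}\Pi_j-I=\ell_j\Pi_j-I. \tag{4}$$

Let $Z_1,Z_2,Z_3,Z_4$ be the Frobenius norms of
$$\langle X\rangle,\qquad\langle HXH\rangle,\qquad\langle(\ell/d-1)I\rangle,\qquad\langle\ell\Pi-Q\rangle,$$
respectively. The first, third and fourth are averages of martingale differences. For the second,
$$U_n^\top\langle HXH\rangle U_n=\frac1n\sum_jV_j^\top X_jV_j$$
is an average of martingale differences in reversed time. All these differences have Frobenius norm at most $2/p$. Pinelis's inequality gives
$$\Pr[Z_i\ge r]\le2e^{-r^2/(2s^2)},\qquad s^2=\frac4{np^2}.$$
Integrating this tail gives $\mathbb Ee^{Z_i^2/(4s^2)}\le3$.

Now define
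$$\psi_j=\frac{\ell_j}dI+\Bigl(1-\frac2d\Bigr)\ell_j\Pi_j\succeq0,\qquad K=\langle\psi\rangle,\qquad K'=\langle I-Q\rangle,\qquad c=2-\frac2d\ge1.$$
By (4),
$$\|K-cI\|\le\tfrac12(Z_1+Z_2)+Z_3,\qquad \|K'\|\le\tfrac12(Z_1+Z_2)+Z_4. \tag{5}$$
The choice of $\psi_j$ also ensures that
$$\psi_jH_j=\frac{\ell_j}dI-\ell_j\Pi_j,\qquad \mathbb E[\psi_jH_j]=I-Q. \tag{6}$$

*Step 3: The frame survives the tilt.* Fix $g\in\mathcal G$, and let $W=M_{n+1}\cdots M_{n+m}$. Put $\gamma=g(P_nW)$. Let $\gamma_j$ be the same quantity with $M_j$ omitted from the product. Omitting a step changes the product by a matrix of rank at most one and norm at most two. Hence
$$|\gamma-\gamma_j|\le\kappa\gamma. \tag{7}$$

Let $\mathbb E_\gamma$ denote expectation under the density $\gamma/\mathbb E\gamma$. Lemma 3 applies with $v=\lambda^2/d$. By Jensen's inequality and Cauchy–Schwarz,
$$\frac{\mathbb E_\gamma Z_i^2}{8s^2}\le\log\mathbb E_\gamma e^{Z_i^2/(8s^2)}\le\tfrac12\log\bigl(6e^{6v+1}\bigr)\le3(1+v).$$
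Thus $\mathbb E_\gamma Z_i^2\le96(1+v)/(np^2)\le1/400$. The same argument applies with $\gamma_n$ in place of $\gamma$. By (5) and (7),
$$\mathbb E\bigl[\gamma\|K-cI\|\bigr]\le\tfrac1{10}\mathbb E\gamma,\qquad \mathbb E\bigl[\gamma_n\|K'\|\bigr]\le\tfrac1{10}\mathbb E\gamma_n\le\tfrac3{20}\mathbb E\gamma. \tag{8}$$

*Step 4: Deleting a token.* Let $F=\mathbb E[\gamma P_nW]$. By Step 1, $F=\mathbb E[\gamma U_nW]$. Write $\Psi_j=U_{j-1}\psi_jU_{j-1}^\top$, so that $K=n^{-1}\sum_j\Psi_j$. Then $cF=F_1+F_2+F_3$, where
$$F_1=\mathbb E[\gamma(cI-K)U_nW],$$
$$F_2=\frac1n\sum_j\mathbb E[(\gamma-\gamma_j)\Psi_jU_nW],\qquad F_3=\frac1n\sum_j\mathbb E[\gamma_j\Psi_jU_nW].$$

For $F_1$, condition on the first $n$ tokens and their coins. The conditional mean of $\gamma W$ has norm at most $\delta_m$ times the conditional mean of $\gamma$. By (8),
$$\|F_1\|\le\tfrac1{10}\delta_m\mathbb E\gamma.$$

For $F_2$, use $\Psi_j\succeq0$. For any $y,z$ of norm at most one, Cauchy–Schwarz gives
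$$\frac1n\sum_j|y^\top\Psi_jz|\le\sqrt{y^\top Ky}\,\sqrt{z^\top Kz}\le\|K\|.$$
Take $z=U_nWx$ for a unit vector $x$. Then (7) and (8) give
$$\|F_2\|\le\kappa\,\mathbb E[\gamma\|K\|]\le\kappa\bigl(c+\tfrac1{10}\bigr)\mathbb E\gamma.$$

For $F_3$, note that $\Psi_jU_n=U_{j-1}\psi_jH_jV_j$. Token $j$ and its coin are independent of $(\gamma_j,U_{j-1},V_j,W)$. By (6), we may replace $\psi_jH_j$ by $I-Q$. Renumber the remaining $n-1$ tokens of the first block in order. Their joint law is unchanged, and the $j$-th expectation becomes
$$\mathbb E\bigl[\gamma_nU_{j-1}(I-Q)U_{j-1}^\top U_{n-1}W\bigr].$$
Averaging over $j$ gives $F_3=\mathbb E[\gamma_nK'U_{n-1}W]$. Conditioning as for $F_1$ and using (8),
$$\|F_3\|\le\tfrac3{20}\delta_m\mathbb E\gamma.$$

Add the three bounds, divide by $c\,\mathbb E\gamma$, and use $c\ge1$. Taking the supremum over $g$ proves (3). ∎

### B.5 Same-Path Value Cancellation

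**Proposition 1 (From Tilted Means to Softmax Sums).** *Let the steps be i.i.d. contractions, with weights given by (1). Fix an integer $\tau\ge1$ and $\eta\in(0,1)$. Put $\Lambda=\log(4d\tau(1+\lambda)/\eta)$. With probability at least $1-\eta$,*
$$\|T_{\mathcal D}\|\le\delta_\tau\rho_{\mathcal D}+3a_{\mathcal D}\sqrt{\tau\Lambda}.$$

*Proof.* The inequality is homogeneous in the weights, so we work with $w_k$. Write $\delta=\delta_\tau$. Split the routes $k\in\mathcal D$ with $k\ge\tau$ into residue classes modulo $\tau$, and fix a nonempty class $\mathcal C$.

*Step 1: A matrix supermartingale.* Fix $\theta>0$. Put
$$m_k=\theta w_k,\qquad \widehat P_k=\begin{pmatrix}0&P_k\\P_k^\top&0\end{pmatrix},\qquad N_k=m_k\widehat P_k-\bigl(\delta m_k+m_k^2/2\bigr)I.$$
Define $\chi(m)=1/(\delta+\coth m)$. For $|y|\le1$ and $m>0$, convexity and Hoeffding's lemma give
$$e^{my}\le\cosh m+y\sinh m=(\cosh m+\delta\sinh m)\bigl(1+\chi(m)(y-\delta)\bigr)\le e^{\delta m+m^2/2}\bigl(1+\chi(m)(y-\delta)\bigr).$$
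Therefore
$$e^{N_k}\preceq I+\chi(m_k)(\widehat P_k-\delta I). \tag{9}$$

The derivative of $\log\chi(m)$ with respect to $\log m$ satisfies
$$0\le\frac{m}{\sinh^2m\,(\delta+\coth m)}\le\frac{m}{\sinh m\cosh m}\le1.$$
Let $\mathcal F_j$ be generated by the first $j$ steps. Given $\mathcal F_{k-\tau}$, the factor $\chi(m_k)$ is thus a function in $\mathcal G$ of the product $M_{k-\tau+1}\cdots M_k$. By the definition of $\delta$,
$$\bigl\|\mathbb E[\chi(m_k)P_k\mid\mathcal F_{k-\tau}]\bigr\|\le\delta\,\mathbb E[\chi(m_k)\mid\mathcal F_{k-\tau}].$$
Together with (9), this gives $\mathbb E[e^{N_k}\mid\mathcal F_{k-\tau}]\preceq I$.

All earlier terms in $\mathcal C$ are $\mathcal F_{k-\tau}$-measurable. Repeated use of Golden–Thompson gives
$$\mathbb E\operatorname{tr}\exp\sum_{k\in\mathcal C}N_k\le2d.$$
Write $V_{\mathcal C}^2=\sum_{k\in\mathcal C}w_k^2$. By Markov's inequality, outside an event of probability at most $2de^{-\Lambda}$,
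$$\Bigl\|\sum_{k\in\mathcal C}w_kP_k\Bigr\|\le\delta\sum_{k\in\mathcal C}w_k+\frac\theta2V_{\mathcal C}^2+\frac\Lambda\theta. \tag{10}$$

*Step 2: Choosing the scale.* Let $V_0^2=\sum_{k\in\mathcal C}e^{2b_k}$, which is deterministic. Since $|h\operatorname{tr}(A_kP_k)|\le\lambda$, we have $|\log(V_{\mathcal C}/V_0)|\le\lambda$. Apply (10) for
$$\theta=\sqrt{2\Lambda}\,e^i/V_0,\qquad i\in\mathbb Z,\quad|i|\le\lambda+\tfrac12.$$
There are at most $2(1+\lambda)$ such values. One of them is within a factor $e^{1/2}$ of $\sqrt{2\Lambda}/V_{\mathcal C}$. For this value, the last two terms of (10) sum to at most
$$\cosh(1/2)\sqrt{2\Lambda}\,V_{\mathcal C}\le2\sqrt\Lambda\,V_{\mathcal C}.$$
Over all values of $\theta$ and all classes, the failure probability is at most $4d\tau(1+\lambda)e^{-\Lambda}=\eta$.

*Step 3: Summing the classes.* Cauchy–Schwarz gives
$$\sum_{\mathcal C}V_{\mathcal C}\le\sqrt\tau\Bigl(\sum_{k\in\mathcal D}w_k^2\Bigr)^{1/2}.$$
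The routes of $\mathcal D$ shorter than $\tau$ have total weight at most the same right side. Since $\Lambda\ge1$, adding their contribution proves the claim. ∎

**Theorem 3 (Same-Path Value Cancellation).** *Let the steps be i.i.d. contractions with $\beta<1$, and let the weights be given by (1). Fix $\varepsilon,\eta\in(0,1)$. Choose $\delta$ and $\tau$ in either of the following ways.*

*(a) For Householder steps with $d\ge2$,*
$$\delta=\varepsilon+e^{4\lambda/d}-1,\qquad \tau=\left\lceil\frac{160000(1+\lambda^2/d)}{(1-\beta)^2}\right\rceil\left\lceil\log_4\frac1\varepsilon\right\rceil.$$

*(b) For steps of step rank at most $R$,*
$$\delta=\varepsilon+5\lambda\sqrt{R/d},\qquad \tau=\left\lceil\frac{\log(1/\varepsilon)}{1-\beta}\right\rceil.$$

*Then, with probability at least $1-\eta$,*
$$\|T_{\mathcal D}\|\le\delta\rho_{\mathcal D}+3a_{\mathcal D}\sqrt{\tau\log\frac{4d\tau(1+\lambda)}\eta}.$$

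*Proof.* In case (a), $\beta=\|I-2\Sigma\|\ge1-2p$, so $p\ge(1-\beta)/2$. Lemma 4 gives $\delta_\tau\le\delta$. In case (b), $\beta^\tau\le\varepsilon$, and Lemma 3 gives $\delta_\tau\le\delta$. Proposition 1 completes both cases. ∎
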